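\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}_p}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\title{\textsc{Bootstrapping $\ell_p$-Statistics up to the Exponential Dimension Barrier}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests and confidence regions based on the $\ell_p$-norm of a sample mean need an estimate of the distribution of that norm. We determine how large the dimension $d$ can be, relative to the sample size $n$, for a consistent estimate to exist. Fix $p\in[1,\infty)$ and let the data be log-concave with arbitrary unknown mean and covariance. We construct a bootstrap whose error is polynomially small in $n$ whenever $d\le e^{cn}$, and for every $d$ if $p$ is an even integer. (For $p=1$ this concerns the quantiles above the median.) If $p$ is not an even integer, then no procedure is consistent once $d\ge e^{Cn}$, even for independent coordinates. In comparison, for $p\ne2$ Gaussian approximation breaks down at $d\asymp n^2$. The construction rests on a new universality theorem, dimension-free for $p\ge2$: the $p$th power of the norm behaves like its Gaussian counterpart plus a deterministic shift and a linear tilt. The positive results hold for all distributions that satisfy a Poincar\'e inequality.
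\end{abstract}

\section{Introduction}

\subsection{Calibrating $\ell_p$-tests of a high-dimensional mean}\label{sec:questions}
Let $X,X_1,\ldots,X_n\in\R^d$ be i.i.d.\ with unknown mean $\mu$ and unknown, possibly singular, covariance matrix $\Sigma\neq0$. Fix $p\in[1,\infty)$ and set
\[
S_n=\frac1{\sqrt n}\sum_{i=1}^n(X_i-\mu),\qquad T_n=\|S_n\|_p^p,\qquad F_n(t)=\Prob(T_n\le t).
\]
A consistent estimate of $F_n$ gives $\ell_p$-confidence balls for $\mu$ and tests of $H_0:\mu=\mu_0$. The exponent $p$ governs whether the test is sensitive to dense or to sparse alternatives.

Two exponents are well understood. For the $\ell_\infty$-norm, Gaussian approximation and the bootstrap work under arbitrary covariance when $\log d$ is a small power of $n$ \citep{cck,lm}. For $p=2$ the statistic is a quadratic form, and one can remove its diagonal \citep{bs,cq,wx}. \citet{gf23} set out to treat all exponents without mixing conditions on the coordinates. They approximate $\|S_n\|_p$ by $\|Z\|_p$ with $Z\sim\Nor(0,\Sigma)$, and then replace $\Sigma$ by an estimate. Their conditions permit $d\gg n$ when the data are effectively low-dimensional, but for $\Sigma=I_d$ and fixed $p$ they require $d=o(n^{1/3})$.

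We answer three questions. The first is the problem behind their paper, and the other two are posed in it.
\begin{itemize}
\item \emph{How large can $d$ be if $F_n$ is to be estimated, by any method, with no restriction on $\Sigma$?} (Sections~\ref{sec:consistency} and~\ref{sec:optimal})
\item For $p>2$ and $\Sigma=I_d$ the variance of $\|Z\|_p$ decays polynomially in $d$. \citet[Appendix~A.2]{gf23} conjecture that such super-concentration rules out universality. \emph{Which features of $F_n$ are universal, and in which dimensions?} (Section~\ref{sec:universal})
\item In fixed dimension, consistency of the bootstrap is tied to a central limit theorem. \emph{Can a bootstrap be consistent in dimensions in which Gaussian approximation fails?} (Sections~\ref{sec:universal} and~\ref{sec:consistency})
\end{itemize}

\subsection{The tilted bootstrap}\label{sec:procedure}
Write $g(x)=|x|^p$ and $g'(x)=p|x|^{p-1}\mathrm{sign}(x)$, with $g'(0)=0$. Define the \emph{shift} $\theta_n=\E T_n$, the \emph{tilt} $\beta_n=(\E g'(S_{nj}))_{j\le d}$, and the \emph{tilted Gaussian proxy}
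\begin{equation}\label{eq:proxy}
T_n^\circ=\theta_n+\beta_n^\top Z+\|Z\|_p^p-\E\|Z\|_p^p,\qquad Z\sim\Nor(0,\Sigma).
\end{equation}
We will show that $T_n^\circ$ approximates $T_n$ in law. The bootstrap imitates \eqref{eq:proxy} term by term.

The shift is the delicate term. It is a sum of $d$ expectations, whereas $T_n$ may fluctuate on the scale $\sqrt d$. Each expectation must therefore be estimated with bias $o(d^{-1/2})$. We expand it in Hermite polynomials up to a degree $m\asymp\log(nd)$ and estimate every term without bias.

Let $G\sim\Nor(0,1)$, define the orthonormal Hermite polynomials by $e^{zx-z^2/2}=\sum_kz^kh_k(x)/\sqrt{k!}$, and put $g_k=\E[g(G)h_k(G)]$ and $\dot g_k=\E[g'(G)h_k(G)]$. Let
\[
N=\lfloor n/5\rfloor,\qquad m=\lceil60\log(nd)+p+3\rceil,
\]
and suppose that $m\le N$. For functions $A,B$ and $x\in\R^N$, let $U_{a,b}[A,B](x)$ be the average of $A(x_{i_1})\cdots A(x_{i_a})B(x_{i_{a+1}})\cdots B(x_{i_{a+b}})$ over all tuples of distinct indices, with $U_{0,0}=1$. Write $u=z/\sqrt n$, $A_0(y)=e^{uy}-1$ and $B_0(y)=uy$. For $k\le m$ define
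\begin{equation}\label{eq:alphahat}
\hat\alpha_k(x)=\sqrt{k!}\;[z^k]\bigg\{e^{-z^2/2}\sum_{a+b\le m}\binom na\frac{(-n)^b}{b!}\,U_{a,b}[A_0,B_0](x)\bigg\},
\end{equation}
where $[z^k]$ extracts a Taylor coefficient. Given $N$ draws from a univariate law, $\hat\alpha_k$ is unbiased for the expectation of $h_k$ at the centered, $\sqrt n$-normalized sum of $n$ draws (Lemma~\ref{lem:ustat}).

Put $Y_i=(X_{2i-1}-X_{2i})/\sqrt2$ for $i\le2N$. The procedure has three steps.
\begin{enumerate}
\item \emph{Pilot scales.} From $Y_{1j}^2,\ldots,Y_{Nj}^2$ form $m$ disjoint blocks of size $\lfloor N/m\rfloor$. Let $\tau_j^2$ be twice a median of the block averages.
\item \emph{Shift and tilt.} With $x^{(j)}=(X_{4N+1,j},\ldots,X_{5N,j})/\tau_j$, let
\[
\hat\theta=\sum_{j=1}^d\tau_j^p\sum_{k=0}^mg_k\hat\alpha_k(x^{(j)}),\qquad
\hat\beta_j=\tau_j^{p-1}\sum_{k=0}^m\dot g_k\hat\alpha_k(x^{(j)}).
\]
A coordinate with $\tau_j=0$ contributes zero.
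\item \emph{Resampling.} With independent random signs $\varepsilon_i$, let $S^*=N^{-1/2}\sum_{i=N+1}^{2N}\varepsilon_iY_i$ and
\[
T_n^*=\hat\theta+\hat\beta^\top S^*+\|S^*\|_p^p-\E^*\|S^*\|_p^p ,
\]
where $\E^*$ averages over the signs only.
\end{enumerate}
If $p$ is an even integer, we take $m=p$ and $\tau_j=1$ instead. Let $\widehat F_n$ be the distribution function of $T_n^*$ given the data, and let $\hat c(\cdot)$ be its quantile function. The \emph{tilted bootstrap test at level $\alpha$} is
\[
\varphi_\alpha=\mathbf 1\big\{\|\sqrt n(\bar X_n-\mu_0)\|_p^p>\hat c(1-\alpha)\big\}.
\]
The sample is split only to compute the critical value; the test statistic uses all observations. No covariance matrix is estimated. Up to a known factor, $U_{a,b}$ is the coefficient of $\lambda^a\eta^b$ in $\prod_i(1+\lambda A_0(x_i)+\eta B_0(x_i))$, so Step~2 takes $O(dnm^4)$ arithmetic operations.

\subsection{Contributions and outline of the paper}
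Our \emph{statistical contribution} is to locate the limit of consistent calibration. The tilted bootstrap is consistent for $\log d\le cn$, and for all $d$ if $p$ is even (Theorem~\ref{thm:boot}). Its test has asymptotically the size and power of the test that knows $F_n$ (Corollary~\ref{cor:test}). For every other $p$, no method can estimate $F_n$ when $\log d\ge Cn$ (Theorem~\ref{thm:lower}). To our knowledge, for finite $p\ne2$ all earlier guarantees for $\|S_n\|_p$ under unrestricted covariance require the dimension, or an effective dimension, to be at most a power of $n$.

Our \emph{probabilistic contribution} is the approximation \eqref{eq:proxy} (Theorem~\ref{thm:univ}). Its proof is a Lindeberg argument in which the mean and the mean gradient are subtracted anew at each replacement (Appendix~\ref{app:inv}). It also needs a dimension-free anti-concentration inequality for the tilted proxy (Appendix~\ref{app:anti}).

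We build on several known ideas. Iterated Poincar\'e inequalities come from the theory of higher-order concentration \citep{aw,gs}. For Lindeberg's method applied to nonlinear functions see \citet{cha} and \citet{moo}. \citet{lns} and \citet{cl} estimate non-smooth functionals in Gaussian models through unbiased estimates of approximating polynomials, and prove lower bounds with moment-matching priors; we use both devices. For higher-order bias reduction in high dimensions see also \citet{kol}.

Section~\ref{sec:results} states the results and Section~\ref{sec:discussion} discusses them. Appendix~\ref{app:tools} collects the technical tools, and Appendices~\ref{app:main} and~\ref{app:proofs} contain the proofs.

\subsection{Notation}
We call $p$ \emph{even} if $p\in\{2,4,\ldots\}$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{L_q}$ for the $L_q$-norm of a random element. Positive constants $c,C$ depend only on $p$ and on the constant $K$ of Assumption~\ref{ass}, and $\gamma>0$ depends only on $p$. Their values may change from line to line, and throughout we assume $n\ge C$. For distribution functions $F,F'$ define
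\[
\D(F,F')=\sup_t|\bar F(t)-\bar F'(t)|,\qquad\text{where }\bar F=F\text{ if }p>1\text{ and }\bar F=F\vee\tfrac12\text{ if }p=1 .
\]
For $p>1$ this is the Kolmogorov distance. For $p=1$ it is the Kolmogorov distance above the median, which controls all tests of level $\alpha<1/2$.

\section{Properties of the tilted bootstrap}\label{sec:results}

\subsection{The assumption and sufficient conditions}
\begin{assumption}[Poincar\'e inequality]\label{ass}
There is $K\ge1$ such that, for all $f\in C^1(\R^d)$ with $\E f(X)^2<\infty$,
\[
\Var f(X)\le K\,\E\big[\nabla f(X)^\top\Sigma\,\nabla f(X)\big].
\]
\end{assumption}
The assumption does not restrict $\Sigma$, since every Gaussian law satisfies it with $K=1$. The procedure does not use the value of $K$.

\begin{lemma}[Sufficient conditions]\label{lem:examples}
\begin{itemize}
\item[(i)] Assumption~\ref{ass} is preserved, with the same $K$, by arbitrary affine maps and by stacking independent vectors.
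\item[(ii)] Every log-concave law satisfies Assumption~\ref{ass} with an absolute constant $K$.
\end{itemize}
\end{lemma}
By (i), the results cover factor models $X=\mu+\Gamma\zeta$ with arbitrary $\Gamma$ and independent factors that satisfy the assumption. They also cover any number of linear restrictions $R\mu=r$, by passing to $RX$. Part (ii) is the recently proved Kannan--Lov\'asz--Simonovits conjecture \citep{bkl,bk}, which we use nowhere else.

\begin{remark}[On moment conditions]\label{rem:moments}
Sub-Gaussianity cannot replace Assumption~\ref{ass}. Let $X=\sqrt\omega\,Z_0$, where $Z_0\sim\Nor(0,I_d)$ and $\omega\in\{1,2\}$ are independent, and $\Prob(\omega=2)$ is either $1/2$ or $1/2+n^{-1/2}$. Then $T_n$ has the law of $\bar\omega_n^{p/2}\|Z_0\|_p^p$. If $d/n\to\infty$, then $\sqrt n\{(T_n/(d\,\E|G|^p))^{2/p}-3/2\}$ converges to $\Nor(0,1/4)$ in the first case and to $\Nor(1,1/4)$ in the second. The two sample laws are contiguous, so no estimate of $F_n$ is consistent under both. \citet{fk} use such scale mixtures to show that $d=o(n)$ is necessary for Gaussian approximation on Euclidean balls under moment conditions.
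\end{remark}

\subsection{Universality up to a shift and a tilt}\label{sec:universal}
Let $F_n^\circ$ and $F^Z$ be the distribution functions of $T_n^\circ$ and $\|Z\|_p^p$.

\begin{theorem}[Tilted Gaussian approximation]\label{thm:univ}
Under Assumption~\ref{ass}, if $p\ge2$ and $d$ is arbitrary, or if $1\le p<2$ and $d\le e^{cn}$, then
\[
\D(F_n,F_n^\circ)\le Cn^{-\gamma}.
\]
\end{theorem}
Thus, beyond $\Sigma$, the law of the data enters only through $\theta_n$ and $\beta_n$. Both are determined by the one-dimensional marginals. The next result shows when they can be ignored.

\begin{proposition}[Range of the plain Gaussian approximation]\label{prop:gauss}
\begin{itemize}
\item[(i)] Under Assumption~\ref{ass}, $\D(F_n,F^Z)\le C(d/n^2)^\gamma$.
\item[(ii)] Let $p\ne2$ and let the coordinates of $X$ be i.i.d.\ with the log-concave law $\frac12\Nor(\frac12,1)+\frac12\Nor(-\frac12,1)$. If $d/n^2\to\infty$ as $n\to\infty$, then $\sup_t|F_n(t)-F^Z(t)|\to1$.
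\end{itemize}
\end{proposition}

\begin{remark}[On the tilt]
Correcting the mean alone is not enough. Let $p\ne2$ and $X_j=\zeta_j+d^{-1/4}G$, where the $\zeta_j$ are i.i.d.\ exponential and independent of $G$. The proof of Proposition~\ref{prop:gauss} shows that the common value of the $\beta_{nj}$ is of exact order $n^{-1/2}$. Hence $\Var(\beta_n^\top Z)\asymp d^{3/2}/n$, whereas $\Var\|Z\|_p^p\asymp d$ by \eqref{eq:V}. For $d\gg n^2$ the tilt is the dominant source of randomness in $T_n$.
\end{remark}

\begin{remark}[Comparison with earlier approximations]
The Gaussian multiplier bootstrap can fail on Euclidean balls when $d\asymp n$ \citep{fk,ck}. The higher-order $\ell_p$-couplings of \citet{cmw} need only moment conditions, and for finite $p$ their errors grow polynomially in $d$. Theorem~1(i) of the preprint \citet{gf20} states a Gaussian approximation for sub-Gaussian data that would allow $d$ up to about $n^{p/3}$. Proposition~\ref{prop:gauss}(ii) shows that it cannot hold as stated for $p>6$.
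\end{remark}

\subsection{Consistency, size and power}\label{sec:consistency}
\begin{theorem}[Consistency in exponentially high dimensions]\label{thm:boot}
Under Assumption~\ref{ass}, if $d\le e^{cn}$, or if $p$ is even and $d$ is arbitrary, then
\[
\E\,\D(\widehat F_n,F_n)\le Cn^{-\gamma}.
\]
In particular, the bound holds for all log-concave laws on $\R^d$ with constants that depend only on $p$.
\end{theorem}

Let $c_n(\cdot)$ be the quantile function of $F_n$. The oracle test that knows $F_n$ has rejection probability $\pi(\alpha)=\Prob(\|\sqrt n(\bar X_n-\mu_0)\|_p^p>c_n(1-\alpha))$. Set $\pi(\alpha)=0$ for $\alpha\le0$ and $\pi(\alpha)=1$ for $\alpha\ge1$.

\begin{corollary}[Size and oracle power]\label{cor:test}
Under the conditions of Theorem~\ref{thm:boot} there is $\epsilon_n\le Cn^{-\gamma}$ such that, for all $\mu,\mu_0$ and all $\alpha\in(0,1)$ (with $\alpha\le1/2-\epsilon_n$ if $p=1$),
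\[
\pi(\alpha-\epsilon_n)-\epsilon_n\le\E\varphi_\alpha\le\pi(\alpha+\epsilon_n)+\epsilon_n .
\]
If $\mu=\mu_0$, then $|\E\varphi_\alpha-\alpha|\le Cn^{-\gamma}$. Equivalently, the ball $\{x:\|\sqrt n(\bar X_n-x)\|_p^p\le\hat c(1-\alpha)\}$ covers $\mu$ with probability $1-\alpha+O(n^{-\gamma})$.
\end{corollary}

\begin{remark}[Comparison with $U$-statistic and moment-matching methods]
For $p=2$, $\hat\beta=0$ and $\hat\theta$ is the trace of a sample covariance matrix. The procedure then combines the centering of \citet{bs} with the sign flips of paired differences used by \citet{wx}, and we claim no novelty in this case. For integer powers, \citet{hxwp} replace the power sum by a $U$-statistic and obtain normal limits under weak dependence; a multiplier bootstrap for such statistics is studied in arXiv:2612.46431. Those results concern polynomial statistics and do not give the law of the norm. For maxima, \citet{dz} show that matching a fixed number of moments takes the bootstrap beyond Gaussian approximation. Step~2 corrects a number of moments that may be proportional to $n$.
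\end{remark}

\subsection{Optimality of the range of dimensions}\label{sec:optimal}
For $t\in[-1,1]$ let $P_t=\frac{1+t}2\Nor(\frac12,1)+\frac{1-t}2\Nor(-\frac12,1)$, and let $\mathcal P_d$ consist of the product laws $P_{t_1}\otimes\cdots\otimes P_{t_d}$. The negative log-density of $P_t$ has second derivative in $[3/4,1]$, and $P_t$ has variance at least one. So all these laws are smooth and strongly log-concave, and satisfy Assumption~\ref{ass} with $K=4/3$.

\begin{theorem}[Impossibility]\label{thm:lower}
Suppose that $p$ is not even and $d\ge e^{Cn}$. For every possibly randomized statistic $\hat c$ there is a law in $\mathcal P_d$ under which
\[
\Prob\Big(F_n(\hat c)\notin\big[\tfrac1n,1-\tfrac1n\big]\Big)\ge\frac12-\frac1n .
\]
Consequently, $\sup_{\mathcal P_d}\E\,\D(\widehat F,F_n)\ge1/10$ for every estimate $\widehat F$.
\end{theorem}
Beyond the barrier, therefore, no statistic can reliably locate even one point in the bulk of the sampling distribution.

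\section{Discussion}\label{sec:discussion}
The answers to the questions of Section~\ref{sec:questions} are as follows.
\begin{itemize}
\item \emph{The largest dimension.} Over log-concave laws, the limit for estimating $F_n$ is $\log d\asymp n$, unless $p$ is even, in which case there is no limit. Arbitrary dependence changes at most the constant in the exponent, since the lower bound uses independent coordinates.
\item \emph{Super-concentration and universality.} For diagonal $\Sigma$ the tilt is negligible, by \eqref{eq:first}. So for $p\ge2$ the law of $T_n-\E T_n$ is universal in every dimension. Only the location is not, and it departs from the Gaussian value at $d\asymp n^2$. The same threshold applies to $p<2$, where $\Var\|Z\|_p$ grows with $d$. The collapse of the variance is therefore not what determines it.
\item \emph{Necessity of Gaussian approximation.} It is not necessary for a suitably corrected bootstrap. In the example of Proposition~\ref{prop:gauss}(ii), with $n^2\ll d\le e^{cn}$, the Gaussian approximation error tends to one and the bootstrap error tends to zero.
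\end{itemize}
The results have three limitations.
\begin{itemize}
\item \emph{The exponent is fixed.} The proofs do not cover $p\asymp\log d$ or $p=\infty$.
\item \emph{The constants are not optimized.} Our $\gamma$ is small, and the factor $60$ in $m$ comes from crude bounds. We make no claim about accuracy in small samples.
\item \emph{The mean is unknown in Theorem~\ref{thm:lower}.} This is the setting of confidence regions and of the ancillary critical values of \citet{gf23}. The theorem does not exclude a test of a single hypothesis whose critical value uses $\mu_0$.
\end{itemize}

\newpage
\appendix
\begin{center}{\Large\textsc{Supplementary Materials}}\end{center}

\section{Technical tools for $\ell_p$-statistics}\label{app:tools}
Fix a correlation matrix $\rho$, unit vectors $\ba_j\in\R^d$ with $\ba_j^\top\ba_k=\rho_{jk}$, and weights $w_j>0$. An \emph{array} is a random matrix $\xi=(\xi_{ij})_{i\le n,j\le d}$ whose rows are independent and centered, have covariance $\rho$, and satisfy Assumption~\ref{ass}. Its $j$th column is $\xi_{\cdot j}$. Let $W_j=n^{-1/2}\sum_i\xi_{ij}$, let $\mathbf G=(G_j)\sim\Nor(0,\rho)$, and put $V=\sum_{j,k}w_jw_k\rho_{jk}^2$. Since $g_1=0$ and $g_2\neq0$, and since $V\ge\sum_jw_j^2$,
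\begin{equation}\label{eq:V}
\Var\Big(\sum_jw_jg(G_j)\Big)=\sum_{l\ge1}g_{2l}^2\sum_{j,k}w_jw_k\rho_{jk}^{2l}\asymp V,\qquad\|w\|_1\le\sqrt{dV}.
\end{equation}
In one-dimensional statements, $\zeta,\zeta_1,\zeta_2,\ldots$ are i.i.d.\ real variables with mean zero and variance one that satisfy Assumption~\ref{ass}. Further, $v\in[1/3,1]$ and $Y=\sqrt{v/n}\sum_{i\le n}\zeta_i$.

\subsection{The invariance principle}\label{app:inv}
\begin{lemma}\label{lem:one}
$\E e^{|\zeta|/\sqrt K}\le C$, and $|\E e^{\ii u\zeta}|\le\exp\{-u^2/(4+4Ku^2)\}$ for all real $u$.
\end{lemma}

For a function $f_j$ of the $j$th column define
\[
\Pi f_j=f_j(\xi_{\cdot j})-\E f_j(\xi_{\cdot j})-\sum_i\E[\partial_if_j(\xi_{\cdot j})]\,\xi_{ij}.
\]
The operator $\Pi$ is linear and depends on the law of the array.

\begin{lemma}[Sums over columns]\label{lem:second}
Let $\xi$ be an array with any number of rows, and let $f_j\in C^2$ have derivatives of polynomial growth. Then
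\begin{itemize}
\item[(i)] $\|\sum_jw_j\Pi f_j\|_{L_q}\le5K\sqrt V\max_j\|\nabla^2f_j(\xi_{\cdot j})\|_{L_q}$ for $q\in\{2,4\}$;
\item[(ii)] the vector $\Delta=(w_j(f_j(\xi_{\cdot j})-\E f_j(\xi_{\cdot j})))_j$ satisfies $\E\Delta^\top\rho\Delta\le KV\max_j\|\nabla f_j(\xi_{\cdot j})\|_{L_2}^2$.
\end{itemize}
\end{lemma}

To smooth $g$, fix an even $\chi\in C^\infty$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$, and let $\check\chi(x)=(2\pi)^{-1}\int\chi(t)e^{\ii tx}dt$. For $L\ge1$ put $g_L=g*(L\check\chi(L\,\cdot))$ and $r_L=g-g_L$. Away from the origin, the distributional Fourier transform of $g$ is $2\pi\varkappa_p|t|^{-1-p}$, where $\varkappa_p=-\Gamma(p+1)\sin(\pi p/2)/\pi$. Hence
\begin{equation}\label{eq:fourier}
r_L(x)=\varkappa_p\int\frac{1-\chi(t/L)}{|t|^{1+p}}\,e^{\ii tx}dt,\qquad|g_L^{(k)}(x)|\le CL^k(1+|x|)^p\quad(k\le5).
\end{equation}
Note that $\varkappa_p=0$ if and only if $p$ is even.

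\begin{lemma}\label{lem:rprime}
$|\E r_{\sqrt n}'(Y)|\le Ce^{-cn}$.
\end{lemma}

\begin{lemma}[Smoothing error]\label{lem:rough}
Let $\xi$ have i.i.d.\ rows, and suppose that $p\ge2$ or $d\le e^{cn}$. For $1\le L\le\sqrt n$,
\[
\Big\|\sum_jw_j\big\{r_L(W_j)-\E r_L(W_j)-\E[r_L'(W_j)]W_j\big\}\Big\|_{L_2}\le CL^{-\gamma}\sqrt V .
\]
\end{lemma}

For an arbitrary $\bb\in\R^d$, put $s^2=V+\bb^\top\rho\bb$ and
\begin{align*}
\Phi&=\frac1s\Big(\bb^\top W+\sum_jw_j\big\{g(W_j)-\E g(W_j)-\E[g'(W_j)]W_j\big\}\Big),\\
\Phi^\circ&=\frac1s\Big(\bb^\top\mathbf G+\sum_jw_j\{g(G_j)-\E g(G_j)\}\Big).
\end{align*}
For $\psi\in C^3(\R)$ let $[\psi]=\max_{1\le k\le3}\sup|\psi^{(k)}|$.

\begin{proposition}[Invariance principle]\label{prop:inv}
Under the conditions of Lemma~\ref{lem:rough}:
\begin{itemize}
\item[(i)] $|\E\psi(\Phi)-\E\psi(\Phi^\circ)|\le C[\psi]n^{-\gamma}$.
\item[(ii)] If the rows are symmetric and $\Phi^*$ is $\Phi$ computed from the array $(\varepsilon_i\xi_{ij})$, then $\E|\E^*\psi(\Phi^*)-\E\psi(\Phi^\circ)|\le C[\psi]n^{-\gamma}$.
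\end{itemize}
\end{proposition}

\subsection{Anti-concentration of the tilted proxy}\label{app:anti}
Let $F^\circ$ be the distribution function of $\Phi^\circ$.
\begin{proposition}\label{prop:anti}
For all $d,\rho,w,\bb$, all $t\in\R$ and all $\epsilon>0$, we have $\bar F^\circ(t+\epsilon)-\bar F^\circ(t)\le C\epsilon^\gamma$.
\end{proposition}
For $p=1$ the restriction to the upper half is needed here, because $G+|G|$ has an atom of mass $1/2$.

\begin{lemma}\label{lem:smooth}
Let $\widehat F$ be a possibly random distribution function. Suppose that $\E|\int\psi\,d\widehat F-\E\psi(\Phi^\circ)|\le\delta(1+[\psi])$ for all $\psi\in C^3$ with values in $[0,1]$. Then $\E\,\D(\widehat F,F^\circ)\le C\delta^\gamma$.
\end{lemma}

\subsection{Polynomial approximation and unbiased estimation}
Let $\alpha_k=\E h_k(Y)$.
\begin{lemma}[Truncation error]\label{lem:bias}
If $p+3\le m\le cn$, then
\[
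\Big|\E g(Y)-\sum_{k\le m}g_k\alpha_k\Big|+\Big|\E g'(Y)-\sum_{k\le m}\dot g_k\alpha_k\Big|\le Ce^{-m/60}\log n .
\]
If $p$ is even, the left side is zero for all $m\ge p$.
\end{lemma}

\begin{lemma}[The estimators $\hat\alpha_k$]\label{lem:ustat}
Let $m\le cn$ and $x=\sqrt v(\zeta_1,\ldots,\zeta_N)$. Each $\hat\alpha_k$, $k\le m$, is a symmetric polynomial that is invariant under a common translation of its arguments. Moreover, $\E\hat\alpha_k(x)=\alpha_k$ and
\[
\sum_{k\le m}\big(\|\nabla\hat\alpha_k(x)\|_{L_2}+\|\nabla^2\hat\alpha_k(x)\|_{L_2}\big)\le Cn^{-1/2}.
\]
\end{lemma}

\begin{lemma}[Limit of polynomial approximation]\label{lem:approx}
Let $\vartheta(t)$ be the value of $\E|S_n|^p$ for $d=1$ and $X\sim P_t$. If $p$ is not even, every polynomial $q$ of degree at most $n$ satisfies $\max_{[-1,1]}|\vartheta-q|\ge e^{-Cn}$.
\end{lemma}

\section{Proofs of results in the main text}\label{app:main}
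Coordinates of variance zero contribute nothing to $T_n$, $T_n^\circ$ or $T_n^*$, and we delete them. Let $\sigma_j^2=\Sigma_{jj}$. We apply Appendix~\ref{app:tools} with
\[
\xi_{ij}=(X_{ij}-\mu_j)/\sigma_j,\qquad w_j=\sigma_j^p,\qquad\bb_j=\sigma_j\beta_{nj}=w_j\E g'(W_j).
\]
With these choices $T_n=\theta_n+s\Phi$ and $T_n^\circ=\theta_n+s\Phi^\circ$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:examples}}]
Part (i) follows from the chain rule and the tensorization of variance. By \citet[Theorem~1.1]{bkl}, there is an absolute constant $K$ such that $\Var f\le K\E|\nabla f|^2$ under every isotropic log-concave law. Every log-concave law is an affine image of an isotropic one, which gives (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:univ}}]
Combine Proposition~\ref{prop:inv}(i) with Lemma~\ref{lem:smooth}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:gauss}}]
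Take $v=1$ and $Y=W_j$, and let $\kappa_3,\kappa_4$ be the cumulants of $\xi_{1j}$. By Lemma~\ref{lem:one}, for $|z|^2\le cn$ the function $H(z)=\E e^{zY-z^2/2}=\sum_k\alpha_kz^k/\sqrt{k!}$ equals $\exp\{\kappa_3z^3/(6\sqrt n)+O(|z|^4/n)\}$. The exponent has modulus at most $3|z|^2/8$, so
\[
|H(z)-1-\kappa_3z^3/(6\sqrt n)|\le Cn^{-1}(1+|z|^6)e^{3|z|^2/8}.
\]
We have $\alpha_3=\kappa_3/\sqrt{6n}$. For $1\le k\le cn$, $k\ne3$, Cauchy's estimate on $|z|^2=k$ gives $|\alpha_k|\le Cn^{-1}k^4e^{-k/8}$. Apply Lemma~\ref{lem:bias} with $m=\lfloor cn\rfloor$. Since $g_3=\dot g_0=0$ and the coefficients $g_k,\dot g_k$ are bounded,
\begin{equation}\label{eq:first}
\E g(W_j)=\E g(G)+O(n^{-1}),\qquad\E g'(W_j)=\dot g_3\kappa_3/\sqrt{6n}+O(n^{-1}).
\end{equation}
Also $\dot g_3=2g_4$ and $g_4=p(p-2)\E|G|^p/\sqrt{24}$, which is nonzero for $p\ne2$.

(i) We may assume $d\le n^2$. By \eqref{eq:first}, \eqref{eq:V} and Cauchy--Schwarz,
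\[
|\theta_n-\E\|Z\|_p^p|\le\frac{C\sqrt{dV}}n,\qquad\bb^\top\rho\bb\le\frac Cn\sum_{j,k}w_jw_k|\rho_{jk}|\le\frac{C\|w\|_1\sqrt V}n\le\frac{CV\sqrt d}n .
\]
Hence $\E|T_n^\circ-\|Z\|_p^p|\le C\sqrt V(d/n^2)^{1/4}$. Lemma~\ref{lem:smooth}, applied with zero tilt, bounds $\D(F_n^\circ,F^Z)$ by $C(d/n^2)^\gamma$. Now use Theorem~\ref{thm:univ}.

(ii) By symmetry, $H(z)=\exp\{\kappa_4z^4/(24n)+O(|z|^6/n^2)\}$, and here $\kappa_4\ne0$. The same argument gives $\E g(W_j)=\E g(G)+g_4\kappa_4/(n\sqrt{24})+O(n^{-2})$. So the means of $T_n$ and $\|Z\|_p^p$ differ by at least $cd/n$, while both variances are at most $Cd$. Apply Chebyshev's inequality at the midpoint of the two means.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:boot}}]
By decreasing $c$ and taking $n\ge C$, we can make $m/n$ as small as the lemmas require.

\emph{Step 1: pilot scales.} Suppose that $p$ is not even. We have $\E Y_{ij}^2=\sigma_j^2$ and $\E Y_{ij}^4\le C\sigma_j^4$. By Chebyshev's inequality, each block average lies in $[\sigma_j^2/2,3\sigma_j^2/2]$ with probability at least $3/4$. By Hoeffding's inequality,
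\[
v_j:=\sigma_j^2/\tau_j^2\in[1/3,1]\quad\text{for all }j,
\]
except on an event of probability at most $de^{-m/8}\le1/n$. We condition on values of $Y_1,\ldots,Y_N$ for which this holds. The data used in the other two steps are independent of them.

If $p$ is even, then $g$ and $g'$ are polynomials of degree at most $m$. For any fixed $\tau_j>0$, the $j$th summand of $\hat\theta$ and $\hat\beta_j$ are then symmetric unbiased estimates of $\E g(S_{nj})$ and $\E g'(S_{nj})$. Such estimates are unique (see the proof of Lemma~\ref{lem:ustat}), so they do not depend on $\tau_j$. We may thus take $v_j=1$ in the analysis.

\emph{Step 2: shift and tilt.} Let $\tilde\xi$ consist of rows $4N+1,\ldots,5N$ of $\xi$. By translation invariance, $\hat\theta=\sum_jw_jf_j(\tilde\xi_{\cdot j})$ and $\hat\bb_j:=\sigma_j\hat\beta_j=w_j\dot f_j(\tilde\xi_{\cdot j})$, where
\[
f_j(x)=v_j^{-p/2}\sum_{k\le m}g_k\hat\alpha_k(\sqrt{v_j}\,x),\qquad\dot f_j(x)=v_j^{-(p-1)/2}\sum_{k\le m}\dot g_k\hat\alpha_k(\sqrt{v_j}\,x).
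\]
Lemmas~\ref{lem:bias} and~\ref{lem:ustat}, the homogeneity of $g$, and \eqref{eq:V} give
\[
|\E\hat\theta-\theta_n|+\|\E\hat\bb-\bb\|_1\le C\|w\|_1e^{-m/60}\log n\le C\sqrt{V/n}
\]
if $p$ is not even. If $p$ is even, the left side is zero.

Translation invariance gives $\sum_i\partial_if_j=0$. By symmetry the expectations $\E\partial_if_j$ are all equal, so they all vanish. Therefore $\hat\theta-\E\hat\theta=\sum_jw_j\Pi f_j$. Lemmas~\ref{lem:second} and~\ref{lem:ustat}, together with the bias bound, now yield
\begin{equation}\label{eq:est}
\E(\hat\theta-\theta_n)^2\le CV/n,\qquad\E\big((\hat\beta-\beta_n)^\top S^*\big)^2=\E(\hat\bb-\bb)^\top\rho(\hat\bb-\bb)\le CV/n .
\end{equation}
Here we used that $S^*$ is centered, has covariance $\Sigma$, and is independent of $\hat\beta$.

\emph{Step 3: resampling.} By Lemma~\ref{lem:examples}(i), $(Y_{ij}/\sigma_j)_{N<i\le2N}$ is an array with i.i.d.\ symmetric rows. Let $\Phi^*$ be as in Proposition~\ref{prop:inv}(ii) for this array, with the vector $\bb$ of the original data. By symmetry, the terms $\E[g'(\cdot)]$ in $\Phi^*$ vanish. So $s\Phi^*=\beta_n^\top S^*+\|S^*\|_p^p-\E\|S^*\|_p^p$, and since $\E^*S^*=0$,
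\[
\frac{T_n^*-\theta_n}s-\Phi^*=\frac{\hat\theta-\theta_n}s+\frac{(\hat\beta-\beta_n)^\top S^*}s-\E^*\Phi^* .
\]
Proposition~\ref{prop:inv}(ii) with $\psi(x)=x$ gives $\E|\E^*\Phi^*|\le Cn^{-\gamma}$. By \eqref{eq:est} and $s^2\ge V$, the whole right side has $L_1$-norm at most $Cn^{-\gamma}$. Apply Proposition~\ref{prop:inv}(ii) once more and remove the conditioning of Step~1. For $\psi$ with values in $[0,1]$ we get
\[
\E\big|\E^*\psi\big((T_n^*-\theta_n)/s\big)-\E\psi(\Phi^\circ)\big|\le C(1+[\psi])n^{-\gamma}.
\]
Lemma~\ref{lem:smooth} gives $\E\,\D(\widehat F_n,F_n^\circ)\le Cn^{-\gamma}$, and Theorem~\ref{thm:univ} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:test}}]
Let $\epsilon_n^2$ be the bound in Theorem~\ref{thm:boot}. By Markov's inequality, $\D(\widehat F_n,F_n)<\epsilon_n$ with probability at least $1-\epsilon_n$. On this event
\[
c_n(1-\alpha-\epsilon_n)\le\hat c(1-\alpha)\le c_n(1-\alpha+\epsilon_n),
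\]
where quantiles at levels outside $(0,1)$ are read as $\mp\infty$. This proves the first claim. If $\mu=\mu_0$, then $\pi(\alpha)\le\alpha$ for all $\alpha\in(0,1)$. Moreover, $\alpha-\pi(\alpha)$ is at most the largest jump of $\bar F_n$, provided $\alpha\le1/2$ if $p=1$. Since $\bar F_n^\circ$ is continuous, that jump is at most $2\D(F_n,F_n^\circ)\le Cn^{-\gamma}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
By Lemma~\ref{lem:approx} and the Hahn--Banach and Riesz theorems, there is a signed measure on $[-1,1]$ of total variation one that annihilates polynomials of degree at most $n$ and integrates $\vartheta$ to at least $e^{-Cn}$. Doubling its negative and positive parts gives probability measures $\nu_0,\nu_1$. They have the same first $n$ moments, and $\bar\vartheta_l=\int\vartheta\,d\nu_l$ satisfies $\bar\vartheta_1-\bar\vartheta_0\ge2e^{-Cn}$.

In model $l\in\{0,1\}$, draw $t_1,\ldots,t_d$ independently from $\nu_l$, and then draw the sample from $\bigotimes_jP_{t_j}$. The density of $P_t^{\otimes n}$ is a polynomial of degree $n$ in $t$. Hence the sample has the same marginal law in both models.

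In model $l$, $T_n$ is a sum of $d$ i.i.d.\ terms with mean $\bar\vartheta_l$ and variance at most $C$. Put $x_0=d(\bar\vartheta_0+\bar\vartheta_1)/2$. By Chebyshev's inequality, $\E_0[1-F_n(x_0)]$ and $\E_1F_n(x_0)$ are at most $Ce^{2Cn}/d$. This is at most $n^{-2}$ if the constant in the theorem is large enough. So, outside events of probability at most $1/n$, we have $F_n(x_0)>1-1/n$ in model $0$ and $F_n(x_0)<1/n$ in model $1$. The event $\{\hat c\ge x_0\}$ has the same probability in both models. If this probability is at least $1/2$, the claimed inequality holds on average in model $0$; otherwise it holds on average in model $1$. In either case it holds for some $(t_1,\ldots,t_d)$.

For the last claim let $\hat c$ be the $3/4$-quantile of $\widehat F$. Since $F_n$ is continuous, $\D(\widehat F,F_n)\ge1/4-1/n$ on the event in the theorem.
\end{proof}

\section{Proofs of results in the supplementary materials}\label{app:proofs}

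\subsection{Proofs of Section~\ref{app:inv}}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:one}}]
The first bound is the standard exponential integrability under a Poincar\'e inequality \citep{bl}. For the second, let $u\ne0$ and choose $a$ such that $\delta:=1-|\E e^{\ii u\zeta}|=\E[1-\cos(u\zeta-a)]$. Let $f(x)=x-u^{-1}\sin(ux-a)$. Both $f'(x)^2$ and $\sin^2(ux-a)$ are at most $2(1-\cos(ux-a))$. Therefore
\[
1=\sqrt{\Var\zeta}\le\sqrt{\Var f(\zeta)}+\sqrt{2\delta}/|u|\le\sqrt{2\delta}\,(\sqrt K+1/|u|),
\]
and so $\delta\ge u^2/(4+4Ku^2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:second}}]
For a function $\Psi$ of the array let $D\Psi=(\sum_j\partial_{ij}\Psi\otimes\ba_j)_i$. By tensorization, $\|\Psi\|_{L_2}^2\le K\|D\Psi\|_{L_2}^2$ if $\E\Psi=0$. Summing over components extends this to vector-valued $\Psi$. Applying the inequality also to $|\Psi|^2-\E|\Psi|^2$ gives
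\[
\E|\Psi|^4\le4K\E[|\Psi|^2|D\Psi|^2]+(\E|\Psi|^2)^2\le5K\|\Psi\|_{L_4}^2\|D\Psi\|_{L_4}^2 .
\]
So $\|\Psi\|_{L_q}\le\sqrt{5K}\|D\Psi\|_{L_q}$ for $q\in\{2,4\}$. All moments are finite by Lemma~\ref{lem:one}.

For $\Psi=\sum_jw_j\Pi f_j$, both $\Psi$ and $D\Psi$ are centered. Hence $\|\Psi\|_{L_q}\le5K\|D^2\Psi\|_{L_q}$. Now $D^2\Psi=\sum_jw_j\nabla^2f_j\otimes\ba_j\otimes\ba_j$, so
\[
|D^2\Psi|^2\le\sum_{j,k}w_jw_k\rho_{jk}^2\,|\nabla^2f_j|\,|\nabla^2f_k| .
\]
Taking $L_{q/2}$-norms proves (i). For (ii) take $\Psi=\sum_j\Delta_j\ba_j$. Then $|\Psi|^2=\Delta^\top\rho\Delta$ and $D\Psi=\sum_jw_j\nabla f_j\otimes\ba_j\otimes\ba_j$, and the same computation applies.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rprime}}]
By Lemma~\ref{lem:one}, $|\E e^{\ii tY}|\le e^{-cn}$ for $|t|\ge\sqrt n$. For $p>1$ the claim follows by differentiating \eqref{eq:fourier}. For $p=1$ let $L=e^n$. By \eqref{eq:fourier},
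\[
|\E(r_{\sqrt n}-r_L)'(Y)|\le Ce^{-cn}\int_{\sqrt n}^{2L}\frac{dt}t\le Cne^{-cn}.
\]
Since $r_L'(x)=\mathrm{sign}(x)-2\int_0^{Lx}\check\chi$, we have $|r_L'(x)|\le C/(1+L^2x^2)$. Finally,
\[
\E\frac1{1+L^2Y^2}=\frac1{2L}\int e^{-|t|/L}\,\E e^{\ii tY}dt\le\frac{\sqrt n}L+e^{-cn}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rough}}]
If $p=2$, then $r_L=0$. If $p>2$, then $\sup|r_L''|\le CL^{2-p}$ by \eqref{eq:fourier}. The Hessian of $x\mapsto r_L(n^{-1/2}\sum_ix_i)$ has norm $|r_L''|$, so Lemma~\ref{lem:second}(i) gives the claim. Now let $1\le p<2$.

Call a pair $(j,k)$ \emph{near} if $|\rho_{jk}|>1/2$ and \emph{far} otherwise. Then $\sum_{\mathrm{near}}w_jw_k\le4V$. For real $t,t'$ write $u=t/\sqrt n$, $u'=t'/\sqrt n$ and
\[
\phi_j(u)=\E e^{\ii u\xi_{1j}},\qquad P_{jk}=\E e^{\ii u\xi_{1j}+\ii u'\xi_{1k}},\qquad Q_{jk}=\phi_j(u)\phi_k(u').
\]
For a far pair, $u\xi_{1j}+u'\xi_{1k}$ has variance at least $(u^2+u'^2)/2$. Lemmas~\ref{lem:examples}(i) and~\ref{lem:one} then give
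\begin{equation}\label{eq:far}
|P_{jk}|\vee|Q_{jk}|\le\exp\{-c\min(u^2+u'^2,1)\}.
\end{equation}
We also have, for all $u,u'$,
\begin{equation}\label{eq:hs}
\sum_{j,k}w_jw_k|P_{jk}-Q_{jk}|^2\le Cu^2u'^2V .
\end{equation}
To see this, let $f_j(x_1,x_2)=(e^{\ii ux_1}-\phi_j(u))\overline{(e^{\ii ux_2}-\phi_j(u))}$ and $\Psi_u=\sum_jw_jf_j(\xi_{1j},\xi_{2j})$. The left side of \eqref{eq:hs} equals $\E\Psi_u\Psi_{u'}$. Since $\Pi f_j=f_j$ and $|\nabla^2f_j|\le4u^2$, Lemma~\ref{lem:second}(i), applied to real and imaginary parts, gives $\|\Psi_u\|_{L_2}\le Cu^2\sqrt V$.

Split $r_L=r_{\sqrt n}+r$. By \eqref{eq:fourier} and \eqref{eq:far}, $|\E r_{\sqrt n}(W_j)r_{\sqrt n}(W_k)|$ is at most $C/n$ for near pairs and at most $Ce^{-cn}$ for far pairs. Together with Lemma~\ref{lem:rprime}, this bounds the contribution of $r_{\sqrt n}$ by $C\sqrt{V/n}+Ce^{-cn}\|w\|_1$. By \eqref{eq:V} and the restriction on $d$, this is at most $C\sqrt{V/n}$.

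The other part is $r(x)=\int\omega(t)e^{\ii tx}dt$, where $\omega$ vanishes for $|t|>2\sqrt n$ and $\int|\omega|\le C/L$. Its Hoeffding decomposition is
\[
r(W_j)=\E r(W_j)+\sum_i\ell_j(\xi_{ij})+R_j,\qquad\ell_j(x)=\int\omega(t)\phi_j(u)^{n-1}\big(e^{\ii ux}-\phi_j(u)\big)dt,
\]
where $R_j$ is orthogonal to every function of a single row. We have $\E\ell_j'(\xi_{ij})=n^{-1/2}\E r'(W_j)$. So the contribution of $r$ is $\sum_jw_j\Pi[\sum_i\ell_j(\xi_{ij})]+\sum_jw_jR_j$. By Lemma~\ref{lem:one},
\[
\sup|\ell_j''|\le n^{-1}\int|\omega(t)|\,t^2e^{-ct^2}dt\le C/n .
\]
By Lemma~\ref{lem:second}(i), the first sum therefore has $L_2$-norm at most $C\sqrt{V/n}$.

For near pairs, $|\E R_jR_k|\le\sup|r|^2\le C/L^2$. For far pairs, Taylor's formula and \eqref{eq:far} give
\begin{align*}
|\E R_jR_k|&=\Big|\iint\omega(t)\omega(t')\big\{P_{jk}^n-Q_{jk}^n-nQ_{jk}^{n-1}(P_{jk}-Q_{jk})\big\}dt\,dt'\Big|\\
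&\le\iint|\omega(t)\omega(t')|\,n^2|P_{jk}-Q_{jk}|^2e^{-c(t^2+t'^2)}dt\,dt' .
\end{align*}
Sum with weights $w_jw_k$ and use \eqref{eq:hs}. The far pairs contribute at most $CV(\int|\omega|t^2e^{-ct^2}dt)^2\le CV/L^2$. Hence $\|\sum_jw_jR_j\|_{L_2}\le C\sqrt V/L$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:inv}}]
Rescale $w$ and $\bb$ so that $s=1$, and let $L=n^{1/32}$. For any array define
\[
\Phi_L=\bb^\top W+\sum_jw_j\Pi[g_L(W_j)],
\]
where $\Pi$ is taken under the law of that array. For Gaussian rows $\Phi$ has the law of $\Phi^\circ$, because $g'$ is odd. By Lemma~\ref{lem:rough}, $\|\Phi-\Phi_L\|_{L_2}\le Cn^{-\gamma}$ for the array $\xi$ and for the Gaussian array. In (ii) the same holds for $(\varepsilon_i\xi_{ij})$, which has the law of $\xi$. It therefore suffices to prove both claims for $\Phi_L$.

(i) Replace the rows one at a time by Gaussian rows. At step $i$, call the $i$th row $\eta$ and let $U=W-\eta/\sqrt n$. Write $g_L(W_j)=\sum_{l=0}^3f^{(l)}(U_j,\eta_j)$, where
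\[
f^{(l)}(y,x)=\frac{g_L^{(l)}(y)\,x^l}{l!\,n^{l/2}}\quad(l\le2),\qquad f^{(3)}(y,x)=\frac{x^3}{2n^{3/2}}\int_0^1(1-a)^2g_L'''\Big(y+\frac{ax}{\sqrt n}\Big)da .
\]
By linearity of $\Pi$ we have $\Phi_L=A_0+A_1+A_2+A_3$, where
\begin{align*}
A_0&=\bb^\top U+\sum_jw_j\Pi[g_L(U_j)],\\
A_1&=n^{-1/2}\sum_j\big\{\bb_j+w_j\big(g_L'(U_j)-\E g_L'(U_j)\big)\big\}\eta_j,\\
A_2&=\frac1{2n}\sum_jw_j\big\{g_L''(U_j)\eta_j^2-\E g_L''(U_j)-\E[g_L'''(U_j)]U_j\big\},\\
A_3&=\sum_jw_j\Pi[f^{(3)}(U_j,\eta_j)].
\end{align*}
Here $A_1-\bb^\top\eta/\sqrt n$ and $A_2$ are the explicit forms of $\sum_jw_j\Pi[f^{(l)}(U_j,\eta_j)]$ for $l=1,2$. The linear map from the $j$th column to $(U_j,\eta_j)$ has operator norm at most one. So, by \eqref{eq:fourier}, the Hessian of $f^{(l)}$ as a function of the column has norm at most $CL^5n^{-l/2}(1+|U_j|+|\eta_j|)^{p+3}$. Also $\|\bb^\top\eta\|_{L_4}\le C$ and $V\le1$. Lemmas~\ref{lem:one} and~\ref{lem:second}(i) give
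\begin{equation}\label{eq:A}
\|A_l\|_{L_4}\le CL^5n^{-l/2},\qquad l=1,2,3 .
\end{equation}
By Taylor's formula,
\[
\E\psi(\Phi_L)=\E\big[\psi(A_0)+\psi'(A_0)(A_1+A_2)+\tfrac12\psi''(A_0)A_1^2\big]+O\big([\psi]L^{15}n^{-3/2}\big).
\]
The variables $A_0$ and $U$ depend only on the other rows. By the formulas for $A_1$ and $A_2$, the expectation on the right depends on the law of $\eta$ only through its first two moments. It is therefore unchanged by the replacement. Summing over $i$ gives a total error of at most $C[\psi]L^{15}n^{-1/2}=C[\psi]n^{-1/32}$.

(ii) Let $\Psi=\E^*\psi(\Phi_L^*)$, a function of the rows of $\xi$. Its mean is $\E\psi(\Phi_L)$, which is covered by (i). Use the decomposition above for the array $(\varepsilon_i\xi_{ij})$ at row $i$. Then $A_0$ depends neither on $\varepsilon_i$ nor on the $i$th row, and $A_1$ is odd in $\varepsilon_i$. So $\E^*[\psi'(A_0)A_1]=0$, and \eqref{eq:A} gives
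\[
\|\Psi-\E^*\psi(A_0)\|_{L_2}\le[\psi]\big(\|A_2+A_3\|_{L_2}+\|A_1\|_{L_4}^2\big)\le C[\psi]L^{10}/n .
\]
By the Efron--Stein inequality, $\Var\Psi\le C[\psi]^2L^{20}/n$.
\end{proof}

\subsection{Proofs of Section~\ref{app:anti}}
\begin{proof}[\textbf{Proof of Proposition~\ref{prop:anti}}]
Consider the convex function $Q(z)=\sum_j\{\bb_j\ba_j^\top z+w_j|\ba_j^\top z|^p\}$, and let $F$ be its distribution function under $\Nor(0,I_d)$. We first show that, for all $\bb$ and $t$,
\begin{equation}\label{eq:anti}
\bar F(t+\epsilon\sqrt V)-\bar F(t)\le C\epsilon^\gamma .
\end{equation}
Rescale so that $V=1$. The idea is that, by convexity, the midpoint of two points of $\{Q\le t\}$ tends to lie in a strictly lower level set. This prevents $\log F$ from being steep.

\emph{Step 1: a coupling.} The eigenvalues $\lambda_l\ge0$ of $M=\sum_jw_j\ba_j\ba_j^\top$ satisfy $\sum_l\lambda_l^2=V=1$. For $\kappa\in(0,1]$ let $\Lambda=M(M+\kappa I)^{-1}$. Take independent $x\sim\Nor(0,I-\Lambda)$ and $y\sim\Nor(0,\Lambda)$, so that $x+y$ and $x-y$ are standard normal. Put $x_j=\ba_j^\top x$, $y_j=\ba_j^\top y$ and $s_j^2=\Var\,y_j\in(0,1)$. Then
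\[
D:=\sum_jw_js_j^2=\sum_l\frac{\lambda_l^2}{\lambda_l+\kappa}\ge\frac12,\qquad J:=\frac{Q(x+y)+Q(x-y)}2-Q(x)=\sum_jw_jJ_j,
\]
where $J_j=\frac12(|x_j+y_j|^p+|x_j-y_j|^p)-|x_j|^p\ge0$.

Fix $\delta\in(0,1/4)$. Let $t$ satisfy $F(t)\ge\delta$ if $p>1$, and $F(t)\ge1/2+\delta$ if $p=1$. We claim that there are $\kappa,\eta\ge\delta^C$ such that
\begin{equation}\label{eq:claim}
\Prob\big(Q(x+y)\le t,\ Q(x-y)\le t\big)\ge\delta^2,\qquad\Prob(J\le\eta)\le\delta^2/2 .
\end{equation}
We use the following consequence of Markov's inequality. If $\Xi_j\ge0$ and $\Prob(\Xi_j\le a)\le b$ for all $j$, then every convex combination of the $\Xi_j$ is at most $a/2$ with probability at most $2b$. The weights will be $w_js_j^2/D$. Let $o=c\delta^2$ with $c$ small.

\emph{Step 2: proof of \eqref{eq:claim} for $p>1$.} Take $\kappa=1$, so that $\Lambda\preceq I/2$. The pair $(x+y,x-y)$ has cross-covariance $I-2\Lambda\succeq0$. It can thus be realized as conditionally i.i.d., and Jensen's inequality gives the first bound. By homogeneity and strict convexity, $J_j\ge cy_j^2(|x_j|+|y_j|)^{p-2}$. Since $\Var\,x_j\ge1/2$, with probability at least $1-Co$ we have $|y_j|\ge os_j$ and $o\le|x_j|+|y_j|\le1/o$. Then $J_j/s_j^2\ge co^{2+|p-2|}$. Hence $\Prob(J\le co^{2+|p-2|})\le Co$, which is the second bound.

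\emph{Step 3: proof of \eqref{eq:claim} for $p=1$.} The first probability is at least $2\delta$ by the union bound. Take $\kappa=o^{10}$. Now $J_j=(|y_j|-|x_j|)_+$, and so
\[
\E[J_j\mid y]\ge\tfrac12|y_j|\,\Prob(|G|\le|y_j|/2\mid y)\ge cs_j^2\min(y_j^2/s_j^2,1).
\]
It follows that $\Prob(\E[J\mid y]\le co^2D)\le Co$.

Next we bound the conditional variance. Let $\varsigma_j^2=1-s_j^2=\Var\,x_j$. Given $y$, $J_j$ is an even $1$-Lipschitz function of $x_j$. So its standard deviation is at most $\varsigma_j$, and its Hermite expansion has no linear term. Therefore
\[
|\Cov(J_j,J_k\mid y)|\le\Cov(x_j,x_k)^2/(\varsigma_j\varsigma_k).
\]
Indices with $\varsigma_j\le\kappa^{1/4}$ have $s_j^2\ge1/2$, so their part of $J$ has conditional standard deviation at most $2\kappa^{1/4}D$. The remaining part has conditional variance at most
\[
\kappa^{-1/2}\sum_{j,k}w_jw_k\big(\ba_j^\top(I-\Lambda)\ba_k\big)^2=\kappa^{-1/2}\sum_l\Big(\frac{\lambda_l\kappa}{\lambda_l+\kappa}\Big)^2\le\kappa^{1/2}D .
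\]
Thus $\Var(J\mid y)\le C\kappa^{1/2}D^2$. By Chebyshev's inequality, $\Prob(J\le co^2D/2)\le Co+C\kappa^{1/2}o^{-4}\le Co$. This proves \eqref{eq:claim}.

\emph{Step 4: proof of \eqref{eq:anti}.} By \eqref{eq:claim}, $\Prob(Q(x)\le t-\eta)\ge\delta^2/2$. The density of the law of $x$ with respect to $\Nor(0,I_d)$ has second moment
\[
\det(I-\Lambda^2)^{-1/2}\le\exp\Big(\frac12\sum_l\frac{\lambda_l^2}{2\lambda_l\kappa+\kappa^2}\Big)\le e^{1/(2\kappa^2)} .
\]
Cauchy--Schwarz gives $F(t-\eta)\ge\frac14\delta^4e^{-1/(2\kappa^2)}$, so $-\log F(t-\eta)\le\delta^{-C}$. The set $\{(z,t):Q(z)\le t\}$ is convex, and marginals of log-concave functions are log-concave \citep{pre}. Hence $\log F$ is concave. In particular $F$ is continuous at $t$, and
\[
F(t+\epsilon)-F(t)\le\log\frac{F(t+\epsilon)}{F(t)}\le\frac\epsilon\eta\log\frac{F(t)}{F(t-\eta)}\le\epsilon\delta^{-C}.
\]
This holds for all $t$ at or above the $\delta$-quantile of $F$, or the $(1/2+\delta)$-quantile if $p=1$. So $\bar F(t+\epsilon)-\bar F(t)\le\delta+\epsilon\delta^{-C}$ for every $t\in\R$. Optimizing over $\delta$ proves \eqref{eq:anti}.

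\emph{Step 5: from $\sqrt V$ to $s$.} Now rescale so that $s=1$, and let $\epsilon<1/2$. If $V\ge\epsilon$, then \eqref{eq:anti} bounds $\bar F(t+\epsilon)-\bar F(t)$ by $C\epsilon^{\gamma/2}$. If $V<\epsilon$, then $\bb^\top\mathbf G$ is normal with variance at least $1/2$. By \eqref{eq:V}, $|\Phi^\circ-\bb^\top\mathbf G|\le\epsilon^{1/4}$ except with probability $C\epsilon^{1/2}$. Every interval of length $\epsilon$ then has probability at most $C\epsilon^{1/4}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:smooth}}]
Let $\epsilon\in(0,1)$. Bound $\mathbf 1_{(-\infty,t]}$ from above and below by smooth steps of width $\epsilon$ with $[\psi]\le C\epsilon^{-3}$. The map $a\mapsto a\vee\frac12$ is monotone and $1$-Lipschitz. So Proposition~\ref{prop:anti} gives, for each fixed $t$,
\[
\E\big|\overline{\widehat F}(t)-\bar F^\circ(t)\big|\le C(\delta\epsilon^{-3}+\epsilon^\gamma).
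\]
Since $\bar F^\circ$ is continuous, there are $k-1$ points that divide its range into $k$ equal parts. By monotonicity, $\E\,\D(\widehat F,F^\circ)\le1/k+Ck(\delta\epsilon^{-3}+\epsilon^\gamma)$. Optimize over $\epsilon$ and $k$.
\end{proof}

\subsection{Proofs of Section A.3}
Let $M(u)=\E e^{u\sqrt v\zeta}$ and
\[
H(z)=e^{-z^2/2}M(z/\sqrt n)^n=\sum_k\alpha_kz^k/\sqrt{k!}\,.
\]
By Lemma~\ref{lem:one}, $\log M(u)=vu^2/2+O(|u|^3)$ for complex $|u|\le c$. Since $(1-v)/2\le1/3$, we get the first of the bounds
\begin{equation}\label{eq:H}
|H(z)|\le e^{3|z|^2/8}\quad(|z|^2\le cn),\qquad|\alpha_k|\le\sqrt{k!}\,k^{-k/2}e^{3k/8}\le Ck^{1/4}e^{-k/8}\quad(1\le k\le cn).
\end{equation}
The second follows from Cauchy's estimate on $|z|^2=k$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:bias}}]
For even $p$ the Hermite expansions of $g$ and $g'$ terminate. Suppose that $p$ is not even. Let $f_m(x)=(2\pi)^{-1/2}e^{-x^2/2}\sum_{k\le m}\alpha_kh_k(x)$, and let $\nu$ be the law of $Y$ minus $f_m(x)dx$. We must bound $\int g\,d\nu$ and $\int g'd\nu$. The measure $\nu$ annihilates polynomials of degree at most $m$, and
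\[
\hat\nu(t):=\int e^{\ii tx}d\nu=e^{-t^2/2}H(\ii t)-\hat f_m(t),\qquad\hat f_m(t)=e^{-t^2/2}\sum_{k\le m}\frac{\alpha_k(\ii t)^k}{\sqrt{k!}} .
\]

For $|t|\le\sqrt m/2$, Cauchy's estimate on $|z|^2=m$ bounds the Taylor remainder of $H$ and gives
\[
|\hat\nu(t)|\le2e^{3m/8}(|t|/\sqrt m)^{m+1}\le e^{-0.3m}(2|t|/\sqrt m)^{m+1}.
\]
For $|t|\ge\sqrt m/2$, Lemma~\ref{lem:one} gives $|\E e^{\ii tY}|\le e^{-m/60}$, because $vt^2\ge m/12$ and $Km\le3n$. By Cauchy--Schwarz, \eqref{eq:H} and $\frac54e^{-1/4}<1$,
\[
|\hat f_m(t)|\le e^{-t^2/2}\Big(\sum_{k\le m}(5/4)^k\alpha_k^2\Big)^{1/2}e^{2t^2/5}\le Ce^{-t^2/10}.
\]
Together these bounds yield
\begin{equation}\label{eq:nu}
\int\frac{|\hat\nu(t)|}{|t|^{1+p}}dt\le Ce^{-m/60},\qquad\int_{|t|\le2\sqrt n}\frac{|\hat\nu(t)|}{|t|^p}dt\le Ce^{-m/60}\log n .
\end{equation}

We now use the absolutely convergent representation \citep{vb}
\[
|x|^p=\varkappa_p\int\Big(\cos tx-\sum_{0\le2l<p}\frac{(-1)^l(tx)^{2l}}{(2l)!}\Big)\frac{dt}{|t|^{1+p}} .
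\]
By Fubini's theorem, $\int g(x+y)\,d\nu(x)=\varkappa_p\int|t|^{-1-p}e^{\ii ty}\hat\nu(t)dt$ for all real $y$. Taking $y=0$ and using \eqref{eq:nu} proves the bound for $g$. Next, subtract \eqref{eq:fourier} with $L=\sqrt n$ and differentiate at $y=0$. By \eqref{eq:nu} this gives $|\int g_{\sqrt n}'d\nu|\le Ce^{-m/60}\log n$. It remains to treat $r_{\sqrt n}'$. Lemma~\ref{lem:rprime} bounds $\E r'_{\sqrt n}(Y)$, and integration by parts gives
\[
\Big|\int r_{\sqrt n}'f_m\Big|\le C\int_{|t|\ge\sqrt n}|t|^{-p}|\hat f_m(t)|dt\le Ce^{-n/10}.
\]
Both terms are at most $Ce^{-m/60}$ when $m\le cn$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ustat}}]
\emph{Unbiasedness and invariance.} Write $u=z/\sqrt n$. Let $Q$ be a law on $\R$ whose moment generating function $M_Q$ is finite near zero, and write $Qf=\int f\,dQ$. Under $Q^{\otimes N}$, $U_{a,b}[A,B]$ has mean $(QA)^a(QB)^b$. Both $QA_0=M_Q(u)-1$ and $QB_0=u\mu_Q$ are $O(z)$, where $\mu_Q$ is the mean of $Q$. So the expression in braces in \eqref{eq:alphahat} has mean
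\begin{equation}\label{eq:target}
e^{-z^2/2}M_Q(u)^ne^{-nu\mu_Q}+O(z^{m+1}).
\end{equation}
This proves unbiasedness. A symmetric function whose mean vanishes under $Q^{\otimes N}$ for every finitely supported $Q$ is identically zero \citep{hal}. The main term of \eqref{eq:target} is unchanged when $Q$ is translated. Hence $\hat\alpha_k$ is translation invariant.

\emph{A second representation.} Let $A(y)=e^{uy}/M(u)-1$ and $B(y)=n(A(y)-uy)$. Both are centered under the law of $\sqrt v\zeta$. Define $\eta_a$ by $(1+\lambda)^ne^{-n\lambda}=\sum_a\eta_a\lambda^a$, and set
\[
\widetilde H(z;x)=H(z)\sum_{a+b\le m}\frac{\eta_a}{b!}\,U_{a,b}[A,B](x).
\]
Under $Q^{\otimes N}$ its mean is $H(z)(1+QA)^ne^{-nQA+QB}+O(z^{m+1})$, which equals \eqref{eq:target}. By the same uniqueness, $\hat\alpha_k=\sqrt{k!}\,[z^k]\widetilde H$ for $k\le m$.

\emph{Derivatives.} Let $\|f\|_*=\max_{0\le l\le2}\|f^{(l)}(\sqrt v\zeta)\|_{L_2}$. For $|z|^2\le cn$, Lemma~\ref{lem:one} gives $\|A\|_*\le C|z|/\sqrt n$ and $\|B\|_*\le C|z|^2$; note that $B'=nuA$. Let $l=a+b\ge1$. Then $U_{a,b}[A,B]$ is an average of $\binom Nl$ terms, indexed by the $l$-subsets of $\{1,\ldots,N\}$. Each term is an average of products of centered functions, one for each variable in the subset. After differentiating in $x_i$, or in $x_i$ and $x_{i'}$, the terms are still orthogonal, because each remains centered in its other variables. Hence, for $\partial\in\{\nabla,\nabla^2\}$,
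\[
\|\partial U_{a,b}[A,B]\|_{L_2}\le l\binom Nl^{-1/2}\|A\|_*^a\|B\|_*^b .
\]
For complex $\lambda$ we have $|(1+\lambda)e^{-\lambda}|\le e^{|\lambda|^2/2}$. Cauchy's estimate on $|\lambda|^2=a/n$ gives $|\eta_a|\le(en/a)^{a/2}$ for $a\ge1$, and $\eta_0=1$. Further,
\[
\binom Nl^{-1}\le(l/N)^l\le(2/N)^la^ab^b,\qquad b^b\le e^bb!,\qquad l\le2^l .
\]
Since $N\asymp n$, these bounds combine to
\[
\frac{|\eta_a|}{b!}\|\partial U_{a,b}[A,B]\|_{L_2}\le\frac{\delta_1^a\delta_2^b}{\sqrt{b!}},\qquad\delta_1=\frac{C|z|}{\sqrt n},\quad\delta_2=\frac{C|z|^2}{\sqrt n}.
\]
Take $|z|^2=k$ with $1\le k\le m\le cn$. For small $c$ we have $\delta_1\le1/2$ and $\delta_2^2\le k/16$. By Cauchy--Schwarz, $\sum_{b\ge0}\delta_2^b/\sqrt{b!}\le\sqrt2e^{\delta_2^2}$. So the sum over $(a,b)\ne(0,0)$ is at most $C(\delta_1+\delta_2)e^{\delta_2^2}\le Ckn^{-1/2}e^{k/16}$. Cauchy's formula, Minkowski's inequality and \eqref{eq:H} now give
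\[
\|\partial\hat\alpha_k\|_{L_2}\le Cn^{-1/2}k^{5/4}e^{-k/16}.
\]
This is summable in $k$, and $\hat\alpha_0=1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:approx}}]
The function $\Psi(y)=\E g(G+y)$ extends to an entire function with $|\Psi(y)|\le C(1+|y|)^pe^{(\mathrm{Im}\,y)^2/2}$. Conditioning on the mixture labels gives
\begin{equation}\label{eq:vartheta}
\vartheta(t)=\sum_{k=0}^n\binom nk\Big(\frac{1+t}2\Big)^k\Big(\frac{1-t}2\Big)^{n-k}\Psi\Big(\frac{2k-n-nt}{2\sqrt n}\Big).
\end{equation}
So $\vartheta$ is entire and $|\vartheta(t)|\le e^{Cn}$ for $|t|\le1000$. Also $|\vartheta|\le C$ on $[-1,1]$. We show that at $t=\ii t_*$, with $t_*=6\pi$, the function $\vartheta$ is much larger than a bounded polynomial of degree $n$ can be.

The splitting $g=g_{\sqrt n}+r_{\sqrt n}$ induces splittings $\Psi=\Psi_1+\Psi_2$ and $\vartheta=\vartheta_1+\vartheta_2$. By the Paley--Wiener theorem, $|\check\chi(y)|\le C(1+|y|)^{-p-2}e^{2|\mathrm{Im}\,y|}$. Hence $|\Psi_1(y)|\le C(1+|y|)^pe^{2\sqrt n|\mathrm{Im}\,y|}$, and \eqref{eq:vartheta} gives
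\[
|\vartheta_1(\ii t_*)|\le Cn^{p/2}(1+t_*^2)^{n/2}e^{nt_*}\le Cn^{p/2}e^{22n}.
\]
For $\vartheta_2$, insert \eqref{eq:fourier} into \eqref{eq:vartheta} and write the frequency as $2\sqrt n\,x$. With $\omega(x)=|x|^{-1-p}(1-\chi(2x))$ we obtain
\begin{align*}
\vartheta_2(\ii t_*)&=\varkappa_p(2\sqrt n)^{-p}\int\omega(x)\,e^{-2nx^2+nt_*x}(\cos x-t_*\sin x)^n\,dx\\
&=\varkappa_p(2\sqrt n)^{-p}e^{nt_*^2/8}\int\omega\big(\tfrac{3\pi}2+y\big)f(y)^n\,dy,\qquad f(y)=e^{-2y^2}(t_*\cos y+\sin y).
\end{align*}
We have $f>0$ on $[-1,1]$, $f\ge18$ on $[-0.1,0.1]$, and $|f|\le3$ outside $[-1,1]$. The weight $\omega$ is nonnegative, integrable, and bounded away from zero near $3\pi/2$. So the last integral is at least $c\,18^n-C\,3^n$. Since $\varkappa_p\ne0$ and $t_*^2/8>44$, it follows that $|\vartheta(\ii t_*)|\ge e^{44n}$ for $n\ge C$.

Let $q$ have degree at most $n$, and put $\epsilon=\max_{[-1,1]}|\vartheta-q|$. We may assume $\epsilon\le1$, so $|q|\le C$ on $[-1,1]$. By the maximum principle, $|q((z+z^{-1})/2)|\le C|z|^n$ for $|z|\ge1$. Let $\varrho=t_*+\sqrt{1+t_*^2}<38$ and $\Delta(z)=(\vartheta-q)((z+z^{-1})/2)$. Then $|\Delta|\le\epsilon$ on $|z|=1$ and $|\Delta|\le e^{Cn}$ on $|z|=\varrho^2$. On the middle circle,
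\[
|\Delta(\ii\varrho)|=|(\vartheta-q)(\ii t_*)|\ge e^{44n}-C\,38^n\ge1 .
\]
Hadamard's three-circles theorem gives $1\le\epsilon\,e^{Cn}$.
\end{proof}

\end{document}
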